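# The Price of an Unweighted Posterior in Corruption-Tolerant Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process (GP) bandits in which an adversary with a known budget $C$ corrupts the rewards. Over $T$ rounds, with maximum information gain $\gamma_T$, the phased elimination algorithm of Bogunovic et al. (2022) has a corruption term of $C\gamma_T^{3/2}$. GP-UCB with enlarged confidence bounds did better in their experiments, although its known term is $C\sqrt{T\gamma_T}$. They asked whether a tighter analysis would give it a similar additive guarantee. We show that it would not, and that changing the acquisition function does not help. Among algorithms that maximize an increasing function of the posterior mean and variance, the best possible corruption term is $(C\gamma_T)^{2/3}T^{1/3}$, up to logarithmic factors. A retuned GP-UCB attains it. The dependence $C^{2/3}T^{1/3}$ is also unavoidable for Thompson sampling and for rarely switching variants. For the squared exponential kernel on a cube, the same exponents are optimal over monotone exploration schedules, and every data-dependent enlargement incurs regret at least $C^{4/5}T^{1/5-o(1)}$.

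## 1 Introduction

Most methods for Bayesian optimization follow one template. They condition a GP on all observations so far, and then maximize an acquisition function of the posterior. GP-UCB (Srinivas et al., 2010) and expected improvement are the best-known examples. When rewards may be corrupted, the least intrusive defense is to keep this template and explore more.

Bogunovic et al. (2020) analyzed this defense. Their algorithm, RGP-UCB, adds a multiple of $C$ to the exploration coefficient and has corruption term $O(C\sqrt{T\gamma_T})$. Bogunovic et al. (2022) obtained $C\gamma_T^{3/2}$ with a different algorithm, RGP-PE, which combines epochs, rare switching and averaging of repeated observations. RGP-UCB nevertheless had lower regret in most of their experiments. One explanation they offered was that its analysis is loose.

In this paper we determine how far the additive guarantee can be carried over to the usual template. The answer comes from a simple balance. Near a quadratic maximum, an algorithm with regret $R$ collects only $O(R)$ units of information about the slope of the reward. The posterior never discounts a corrupted sample, so a budget of $C$ can displace its maximizer by about $C/R$. The displacement costs $T(C/R)^2$, and equating this with $R$ gives $R\approx C^{2/3}T^{1/3}$.

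**Related work.** The closest works are the two above. For linear bandits in dimension $d$, optimistic algorithms with multiplicative dependence on $C$ were given by Zhao et al. (2021) and Ding et al. (2022). The optimal term $dC$ was attained, up to logarithms, by reweighting samples (He et al., 2022) and by estimating afresh in each epoch (Liu et al., 2024). Ye et al. (2023) extended reweighting to nonlinear classes. Ezzerg et al. (2025) observe that an outlier of unrestricted size moves the GP mean arbitrarily, and they use a robust posterior instead. To our knowledge, it had not been shown that such a departure from the template is necessary under a known budget.

The lower bounds of Bogunovic et al. (2021) and Cai and Scarlett (2021) are $\Omega(Cd)$ for the linear kernel and $\Omega(C(\log T)^{d/2})$ for the squared exponential (SE) kernel. They apply to RGP-PE too, so they cannot separate it from GP-UCB. We borrow their device of spending the budget to imitate another function. Han and Scarlett (2022) attack algorithms that are not tuned for corruption. Wang and Zhang (2023) show, for Matérn kernels without corruption, that large exploration coefficients cause large regret; Proposition 6 is a simple bound of that type.

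Three other ideas that we use are known. De Ath et al. (2021) view acquisition functions as selecting from a mean–variance Pareto front. Rusmevichientong and Tsitsiklis (2010) relate regret to information on the sphere. Lattimore and Szepesvári (2017) use instances in which a poor action is informative about two good ones.

**Contributions.**

- We give a schedule for GP-UCB that improves its corruption term to $(C\gamma_T)^{2/3}T^{1/3}$ (Theorem 2).
- We prove a matching lower bound in $C$, $\gamma_T$ and $T$ for every increasing acquisition function, even with data-dependent regularization (Theorem 3).
- We show that the dependence on $C$ and $T$ persists on a fixed domain, with noise and bounded corruptions, for a much larger class of algorithms (Theorem 4).
- We prove lower bounds on the cube for the SE kernel and for sufficiently smooth Matérn kernels (Theorem 5). For the SE kernel, we also show that the existing analysis of RGP-UCB is tight up to logarithmic factors (Proposition 6).

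## 2 Problem Setting and Preliminaries

We use the model of Bogunovic et al. (2022). The domain $\mathcal X$ is finite or compact, and the continuous kernel satisfies $k(x,x)\le1$. The reward $f$ lies in the reproducing kernel Hilbert space $\mathcal H_k$, with $\|f\|_k\le B$. In round $t$ the learner plays $x_t$ and observes
$$\tilde y_t=f(x_t)+\epsilon_t+c_t .$$
The $\epsilon_t$ are i.i.d. and $\sigma$-sub-Gaussian, which includes zero noise. The adversary knows $f$, chooses $c_t$ after seeing $x_t$, and obeys $\sum_t|c_t|\le C$. The learner knows $C$ and $T$. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

We treat $B$, $\sigma$ and the regularization parameter $\lambda>0$ as constants unless stated otherwise. Rescaling the rewards turns a result for one value of $B$ into a result for any other. The notation $O^*$ hides dimension-independent logarithmic factors.

### 2.1 The Unweighted Posterior

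Let $\phi(x)=k(\cdot,x)$ and $Q_t=\lambda I+\sum_{s\le t}\phi(x_s)\otimes\phi(x_s)$. The posterior mean and normalized posterior variance are
$$\mu_t=Q_t^{-1}\sum_{s\le t}\tilde y_s\phi(x_s),\qquad v_t(x)=\frac{\sigma_t^2(x)}{\lambda}=\langle\phi(x),Q_t^{-1}\phi(x)\rangle_k .$$
The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+\lambda^{-1}K_T)$, where $K_T$ is the kernel matrix. We write
$$\Gamma=2(1+\lambda^{-1})\gamma_T,\qquad b=\sqrt\lambda B+\sigma\sqrt{2\gamma_T+2\ln T}.$$
Without corruption, $\mu_t\pm b\sqrt{v_t}$ are the standard confidence bounds.

The estimator of Bogunovic et al. (2022) first averages the observations of each repeated action. This leaves $\sum_s\tilde y_s\phi(x_s)$ unchanged, so on the same data it equals $\mu_t$. Our results therefore apply to it as well.

### 2.2 Classes of Algorithms

We consider three nested classes.

**Enlarged GP-UCB** maximizes $\mu_{t-1}+b_t\sqrt{v_{t-1}}$ with $b_t\in[b,\infty]$. The coefficient may be random and depend on the past, and $b_t=\infty$ means maximizing the variance. RGP-UCB has $b_t\ge C$.

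An algorithm is **undominated** if, in every round, no $x$ satisfies both $\mu_{t-1}(x)\ge\mu_{t-1}(x_t)$ and $\sigma_{t-1}(x)>\sigma_{t-1}(x_t)$. This holds for any acquisition function that is non-decreasing in the mean and strictly increasing in the variance, even one chosen anew in each round.

An algorithm is **$A$-checking** if, on every instance, with probability at least $0.95$ there are a time $s\le T$ and a maximizer $\hat x$ of $\mu_s$ with $v_s(\hat x)\le A/T$. Informally, at some time the apparently best action has been measured well.

**Lemma 1.**

(a) *Every undominated algorithm is $\Gamma$-checking. If it is undominated in at least $T/2$ rounds and arbitrary otherwise, it is $2\Gamma$-checking.*

(b) *(Rare switching.) Suppose each $x_t$ is undominated for the posterior at some time $t'<t$ with $\det(I+\lambda^{-1}K_{t-1})\le\eta\det(I+\lambda^{-1}K_{t'})$. Then the algorithm is $\eta\Gamma$-checking.*

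(c) *For the linear kernel in $\mathbb R^2$, Gaussian Thompson sampling is $80\Gamma$-checking, under any positive history-dependent scaling of the covariance.*

## 3 Regret Bounds for the Unweighted Posterior

### 3.1 Matching Upper and Lower Bounds

The coefficient of RGP-UCB allows for corruptions at points of constant variance. An initial period of exploration removes all such points.

**Theorem 2 (Upper bound).** *Let $n=\min\{T,\lfloor(C\Gamma)^{2/3}T^{1/3}\rfloor+1\}$. Run GP-UCB with $b_t=\infty$ for $t\le n$ and $b_t=b+C\sqrt{\Gamma/n}$ afterwards. For every kernel and domain, with probability at least $1-1/T$,*
$$R_T=O^*\big(\gamma_T\sqrt T+(C\gamma_T)^{2/3}T^{1/3}\big).$$

Our main lower bound shows that the second term cannot be improved.

**Theorem 3 (Lower bound).** *Let $J\ge2$ be an integer, $B=2$, and $2J\le C\le T/(8J)$. For the linear kernel, there are a set of $2J$ actions in $\mathbb R^{J+1}$, a reward function and an attack such that, with zero noise, every undominated algorithm has*
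$$R_T\ge\tfrac1{11}(CJ)^{2/3}T^{1/3}$$
*with probability one. This holds even if $\lambda$ is chosen anew in each round.*

For constant $\lambda$ this instance has $\gamma_T=O(J\log T)$, so the two corruption terms agree up to $(\log T)^{2/3}$. The instance does not depend on the algorithm. The bound therefore holds even for an acquisition function designed with knowledge of $f$.

### 3.2 Applications to Fixed Kernels and Domains

Theorem 3 uses one large outlier and a domain that depends on $T$. Neither is needed for the dependence on $C$ and $T$.

**Theorem 4 (Linear kernel).** *Let $\mathcal X$ be the unit circle, with the linear kernel and $B=1$. There is a constant $c>0$ for which the following holds for large $T$ and any admissible noise distribution. If $A\ge1$ and $b^{3/2}T^{1/4}\le C\le cT/A$, then every $A$-checking algorithm has an instance on which*
$$\mathbb P\big(R_T\ge c\,(C^2T/A)^{1/3}\big)\ge1/6 .$$
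*The attack has $|c_t|\le2$ and ends after $\lfloor C/2\rfloor$ rounds.*

For the algorithms of Lemma 1, with constant $\eta$, we have $A=O(\log T)$ here.

Infinite-dimensional kernels are harder. The influence of a corrupted sample on the slope at the optimum can have either sign, and later samples might cancel it. We prevent this with a two-stage attack. It makes the accumulated bias act like a derivative at the optimum, whose effect is a positive quadratic form.

**Theorem 5 (SE and Matérn kernels).** *Fix $\varepsilon>0$ and let $\mathcal X=[-1,1]^d$. Let $k$ be an SE kernel, or a Matérn kernel with smoothness $\nu\ge\nu_0(d,\varepsilon)$. Consider enlarged GP-UCB in either of two cases:*

(i) *The coefficients and the noise distribution are arbitrary. Set $\tau=4/5$.*

(ii) *The sequence $(b_t)$ is monotone and fixed in advance, ties are broken deterministically, and the noise is zero. Set $\tau=2/3$.*

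*If $T$ is large, $C\le T$, and $C^\tau T^{1-\tau-\varepsilon}\ge\max\{C,\sqrt T\}$, then some instance with $|c_t|\le2B$ has*
$$\mathbb E R_T\ge C^\tau T^{1-\tau-\varepsilon}.$$

The schedule in Theorem 2 is monotone, so case (ii) has the optimal exponents for the SE kernel. The original schedule does worse.

**Proposition 6.** *For the kernels and domain of Theorem 5, suppose that $b_t\ge\rho\ge2b$ for all $t>T/2$. Then on some uncorrupted instance, $R_T=\Omega(\min\{T,\rho\sqrt T\}/\gamma_T)$ with probability at least $1-1/T$. For RGP-UCB with $C\ge2b$, this applies with $\rho=C$.*

### 3.3 Comparisons to Existing Bounds

Table 1 lists the corruption terms for the SE kernel.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| RGP-PE | $C$ (Bogunovic et al., 2022) | $C$ (Cai and Scarlett, 2021) |
| RGP-UCB | $C\sqrt T$ (Bogunovic et al., 2020) | $C\sqrt T$ (Proposition 6) |
| Best monotone schedule | $C^{2/3}T^{1/3}$ (Theorem 2) | $C^{2/3}T^{1/3}$ (Theorem 5) |
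| Best data-dependent enlargement | $C^{2/3}T^{1/3}$ (Theorem 2) | $C^{4/5}T^{1/5}$ (Theorem 5) |

*Table 1: Factors of $T^{o(1)}$ are omitted, and all terms are capped at $T$.*

- At $C=\sqrt T$, RGP-PE has regret about $\sqrt T$ and the best monotone schedule about $T^{2/3}$. RGP-UCB has nearly linear regret.
- Since $(C\gamma_T)^{2/3}T^{1/3}\le\gamma_T\sqrt T+C^2$, Theorem 2 is additive in $C^2$. The power two is optimal. For $1\le p<2$, Theorem 4 with $C=T^{1/(2p)}$ excludes a bound $O^*(\sqrt T+C^p)$ for every algorithm in Lemma 1.
- On the circle, the largest budget compatible with regret $O^*(\sqrt T)$ is about $T^{1/4}$ for these algorithms. For RGP-PE it is about $T^{1/2}$.
- Adding rare switching and averaging to an acquisition function does not remove the barrier. RGP-PE differs in a further respect: it builds each estimate from a single epoch.

## 4 Conclusion

We have shown that $(C\gamma_T)^{2/3}T^{1/3}$ is the optimal corruption term for acquisition functions of the unweighted GP posterior. In particular, the empirical advantage of RGP-UCB does not reflect an additive worst-case guarantee. Two cases on the cube remain open: the exact exponent for data-dependent coefficients, and Matérn kernels of low smoothness.

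# Appendix

## A Preliminaries

Define
$$\|h\|_t^2=\langle h,Q_th\rangle_k=\lambda\|h\|_k^2+\sum_{s\le t}h(x_s)^2.$$
We identify $\xi\in\mathcal H_k$ with the functional $\xi(h)=\langle\xi,h\rangle_k$. Its dual norm $\|\xi\|_{t,*}=\|Q_t^{-1}\xi\|_t$ is non-increasing in $t$. Since $v_t(x)=\|\phi(x)\|_{t,*}^2$,
$$h(x)^2\le v_t(x)\|h\|_t^2. \tag{1}$$

We have $\sum_t\ln(1+v_{t-1}(x_t))=\ln\det(I+\lambda^{-1}K_T)$ (Srinivas et al., 2010) and $v_t\le1/\lambda$. Hence
$$\sum_{t\le T}v_{t-1}(x_t)\le\Gamma. \tag{2}$$

We use the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For any adaptive sampling rule, the following event $\mathcal E$ has probability at least $1-1/T$:
$$\Big\|\sum_{s\le t}\epsilon_s\phi(x_s)\Big\|_{t,*}\le\sigma\sqrt{2\gamma_T+2\ln T}\quad\text{for all }t\le T.$$
Suppose that $\tilde y_s=h(x_s)+\Delta_s+\epsilon_s$ with $\|h\|_k\le B$. Since $\|\lambda h\|_{t,*}\le\sqrt\lambda B$, on $\mathcal E$ we have
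$$\mu_t=h+Q_t^{-1}\sum_{s\le t}\Delta_s\phi(x_s)+w_t,\qquad\|w_t\|_t\le b. \tag{3}$$

**Proof of Lemma 1.** (a) If $x_t$ is undominated and $\hat x$ maximizes $\mu_{t-1}$, then $v_{t-1}(\hat x)\le v_{t-1}(x_t)$. Apply (2).

(b) The eigenvalues of $Q_{t'}^{-1/2}Q_{t-1}Q_{t'}^{-1/2}$ are at least one and have product at most $\eta$. Thus $v_{t'}\le\eta v_{t-1}$. A maximizer $\hat x$ of $\mu_{t'}$ therefore has $v_{t'}(\hat x)\le\eta v_{t-1}(x_t)$, and (2) applies.

(c) The sampled function is $\mu_{t-1}(x)+\beta\langle Z,\psi(x)\rangle$, where $\beta>0$, $\psi(x)=Q_{t-1}^{-1/2}x$ and $Z\sim N(0,I_2)$. Comparing $x_t$ with a maximizer $\hat x_{t-1}$ of $\mu_{t-1}$ gives $\langle Z,\psi(x_t)\rangle\ge\langle Z,\psi(\hat x_{t-1})\rangle$. Hence
$$v_{t-1}(x_t)\ge\big\langle Z/|Z|,\psi(\hat x_{t-1})\big\rangle_+^2 .$$
The right side has conditional mean $v_{t-1}(\hat x_{t-1})/4$. Apply (2) and Markov's inequality. ∎

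## B Proof of Theorem 2

The case $n=T$ is trivial. Otherwise, the first $n$ actions maximize the variance, so (2) gives $\sup_xv_n(x)\le\Gamma/n$. For $t\ge n$,
$$\Big\|\sum_{s\le t}c_s\phi(x_s)\Big\|_{t,*}\le\sum_{s\le t}|c_s|\sqrt{v_t(x_s)}\le C\sqrt{\Gamma/n}.$$
By (1) and (3), on $\mathcal E$ we have $|\mu_{t-1}-f|\le b_t\sqrt{v_{t-1}}$ for all $t>n$. Each such round therefore has regret at most $2b_t\sqrt{v_{t-1}(x_t)}$. Cauchy–Schwarz and (2) give
$$R_T\le2Bn+2b\sqrt{T\Gamma}+2C\Gamma\sqrt{T/n}.$$
Substituting $n$ proves the theorem. ∎

## C Proof of Theorem 3

**The instance.** Let $\alpha=(CJ/T)^{1/3}\le1/2$, and let $a_j=(e_0+e_j)/\sqrt2$ for $1\le j\le J$. Pair $j$ consists of the long action $a_j$ and the short action $\alpha a_j$. Take $f(x)=\sqrt2\langle\alpha e_1-e_0,x\rangle$. Then $f(a_1)=-1+\alpha$ and $f(a_j)=-1$ for $j\ge2$.

The optimal action is $\alpha a_1$, and every other action has gap at least $\alpha^2$. For $j\ge2$, the short action has gap $\alpha^2$ and the long action has gap $1-\alpha+\alpha^2\ge3/4$.

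**The posterior.** Write the plays of pair $j$ so far as $r_sa_j$, with $r_s\in\{1,\alpha\}$. Set
$$I_j=\sum r_s^2,\qquad \bar y_j=\frac{\sum r_s\tilde y_s}{I_j},\qquad \pi_j=\frac{I_j}{I_j+2\lambda},$$
with $\bar y_j=0$ if $I_j=0$. Under the GP prior, $f(a_j)=M+Z_j$ for independent $N(0,1/2)$ variables $M,Z_1,\dots,Z_J$. The posterior of $M$ has mean $\bar M=\sum_i\pi_i\bar y_i/(1+\sum_i\pi_i)$ and variance $1/(2+2\sum_i\pi_i)$. Conditioning on $M$ gives
$$\mu(a_j)=\bar M+\pi_j(\bar y_j-\bar M),\qquad \sigma^2(a_j)=\frac{1-\pi_j}2+\frac{(1-\pi_j)^2}{2+2\sum_i\pi_i}. \tag{4}$$
For the short action, the mean and standard deviation are multiplied by $\alpha$. For every $\lambda$, $I_j<I_1$ implies $\sigma(a_j)>\sigma(a_1)$.

**The attack.** The adversary reports zero until $a_1$ is first played. During this time $\mu\equiv0$, so an undominated algorithm must maximize the variance. By (4) it plays distinct long actions, and it reaches $a_1$ within $J$ rounds. This costs at most $J-1\le C/2$. At the first play of $a_1$ the adversary uses $c_t=-C/2$, and it never corrupts again.

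From then on, $\bar y_j\in[-1,0]$ for $j\ge2$, and $\bar y_1=-1+\alpha-C/(2I_1)$.

**The regret.** Put $L=C/(2\alpha)\ge4$. While $1\le I_1\le L$, we have $\bar y_1\le-1\le\bar y_j$ for $j\ge2$. Also $\bar y_1\le\bar M$, since $\bar M$ is a convex combination of zero and the $\bar y_i$. If some $I_j<I_1$, then
$$\pi_1(\bar y_1-\bar M)\le\pi_j(\bar y_1-\bar M)\le\pi_j(\bar y_j-\bar M).$$
So each action of pair 1 is dominated by the corresponding action of pair $j$. In this range, pair 1 can therefore be played only when $I_1\le\min_jI_j$.

Suppose $I_1$ ever exceeds $L$. Just before that round, every $I_j$ exceeds $L-1\ge L/2$. Hence
$$R_T\ge\frac34\sum_{j\ge2}I_j\ge\frac3{32}\cdot\frac{CJ}\alpha=\frac3{32}T\alpha^2 .$$
Otherwise, the optimal action is played at most $L/\alpha^2=T/(2J)\le T/4$ times, and $R_T\ge\frac34T\alpha^2$. Since $T\alpha^2=(CJ)^{2/3}T^{1/3}$, both cases give the claim. ∎

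## D Proof of Theorem 4

Let $R=c_0(C^2T/A)^{1/3}$ for a small constant $c_0$, and let $c=c_0^3$. The assumptions give
$$C\le R,\qquad b^2R\le c_0C^2. \tag{5}$$
The constants hidden by $\gtrsim$ below do not depend on $c_0$.

**The attack.** The reward is $\langle\theta,x\rangle$ for a unit vector $\theta$. For the first $n=\lfloor C/2\rfloor$ rounds, the adversary replaces it by $\langle e_1,x\rangle$. The law of $M=\sum_{s\le n}x_sx_s^\top$ then does not depend on $\theta$. Put $F=\sum_sc_sx_s=M(e_1-\theta)$, so $|F|\le2n$.

For a unit vector $e$, one of the choices $\theta=\pm e$ gives
$$|\langle\theta^\perp,F\rangle|=|\langle e^\perp,Me_1\rangle|+|\langle e^\perp,Me\rangle| .$$
This is at least $M_{11}$ for $e=e_2$, and at least $|M_{11}-M_{22}|/2$ for $e=(e_1+e_2)/\sqrt2$. As $M_{11}+M_{22}=n$, one of these two numbers is at least $n/4$. We can thus fix one of four vectors $\theta$ such that $|\langle\theta^\perp,F\rangle|\ge n/4$ with probability at least $1/4$.

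Assume this event, $\mathcal E$, and $R_T\le R$. We claim that for every $s\le T$ and every maximizer $\hat x$ of $\mu_s$,
$$v_s(\hat x)\gtrsim C^2/R^3. \tag{6}$$

**Proof of (6).** If $s\le770R$, use $v_s(\hat x)\ge1/(\lambda+s)$ and $C\le R$. Otherwise, write $Q_s=\begin{pmatrix}p&r\\r&q\end{pmatrix}$ in the basis $(\theta,\theta^\perp)$. Since $\langle\theta^\perp,x\rangle^2\le2(1-\langle\theta,x\rangle)$,
$$q\le3R,\qquad p\ge768R,\qquad|r|/p\le\sqrt{q/p}\le1/16 .$$
By (3), the posterior mean has coefficient vector $\hat\theta=\theta+Q_s^{-1}F+w_s$. Let $S=q-r^2/p\in(0,3R]$. In the same basis,
$$|\hat\theta_2|\ge\frac{|F_2-rF_1/p|}{S}-\frac b{\sqrt S}\ge\frac{n/8-b\sqrt{3R}}S\ge\frac n{48R},$$
where the last step uses (5) with $c_0$ small. The first row of $Q_s(\hat\theta-\theta)=F+Q_sw_s$ gives
$$|\hat\theta_1|\le1+\frac{2n}p+\frac b{\sqrt p}+|\hat\theta_2|\le3+|\hat\theta_2| .$$
So $\hat x=\hat\theta/|\hat\theta|$ has $|\hat x_2|\ge|\hat\theta_2|/(3+2|\hat\theta_2|)\gtrsim C/R$. By (1), $v_s(\hat x)\ge\hat x_2^2/q$, which proves (6).

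Since $A/T=c_0^3C^2/R^3$, for small $c_0$ the bound (6) contradicts the event in the definition of $A$-checking. Thus $\mathbb P(R_T>R)\ge\frac14-\frac1{20}-\frac1T\ge\frac16$. ∎

## E Auxiliary Results for Smooth Kernels

Let $G(x)=e^{-|x|^2/(2l^2)}$, where $l$ is the lengthscale. Fix an even integer $m\ge\max\{4,21/\varepsilon\}$ and put $u=T^{1/m}$. From now on, $\lesssim$ hides constants independent of $C$ and $T$, and $T$ is large. We use three properties of the kernel:

1. $pG\in\mathcal H_k$ for every polynomial $p$.
2. $\|h\|_{C^{m^2+m}}\lesssim\|h\|_k$ on the cube.
3. $\Gamma+b^2=O(u^{1/4})$.

For the SE kernel, the first two are in Steinwart and Christmann (2008, Sections 4.3–4.4). For the Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^{\nu+d/2}$ (Wendland, 2004, Chapter 10), so they hold when $\nu>m^2+m$.

The third follows from Srinivas et al. (2010). They show that $\gamma_T=O((\log T)^{d+1})$ for the SE kernel and $\gamma_T=O(T^{d(d+1)/(2\nu+d(d+1))}\log T)$ for the Matérn kernel with $\nu>1$. We take $\nu_0$ large enough.

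Write $x^{(1)}$ for the first coordinate of $x$. Choose a constant $L\ge1$ such that $f_1=(1+L(x^{(1)})^m)G$ has $f_1(e_1)\ge3$. After rescaling, we may assume $B\ge\max\{\|f_1\|_k,\|G\|_k+1\}$.

**Lemma 7.** *If $\sup_xv_t(x)\le1/n$ with $n\le T$, then $\|h\|_{C^m}\le u^2n^{-1/2}\|h\|_t$ for all $h\in\mathcal H_k$.*

*Proof.* On a subcube of side $r\le1$, approximate $h$ by its Taylor polynomial of degree $m^2+m-1$. Equivalence of norms on polynomials, after rescaling the subcube, gives
$$\|h\|_{C^m}\lesssim r^{-m}\|h\|_\infty+r^{m^2}\|h\|_{C^{m^2+m}}.$$
Take $r=u^{-1/m}$. By (1), the right side is $\lesssim(un^{-1/2}+T^{-1})\|h\|_t$. ∎

Call round $t$ *far* if $|x_t|>1/u$.

**Lemma 8.** *Run enlarged GP-UCB on the observations $aG(x_t)+\epsilon_t$, with $0<a\le1$. On $\mathcal E$:*

(a) *If $a=1$ and round $t$ is far, then $b_t^2v_{t-1}(x_t)\gtrsim u^{-4}$.*

(b) *If $b_t\ge2b$, then $\sup_x\sqrt{v_{t-1}(x)}\le2a/b_t+3\sqrt{v_{t-1}(x_t)}$.*

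(c) *For all $t$, $\sup_xv_t(x)\gtrsim(1+\sum_{s\le t}|x_s|^2)^{-1}$.*

*Proof.* Parts (a) and (b) are immediate if $b_t=\infty$. Otherwise, (3) and the selection rule give, for every $x$,
$$aG(x)+(b_t-b)\sqrt{v_{t-1}(x)}\le aG(x_t)+(b_t+b)\sqrt{v_{t-1}(x_t)} .$$
Taking $x=0$ and using $1-G(x_t)\gtrsim|x_t|^2$ proves (a). Dividing by $b_t-b$ proves (b). For (c), apply (1) to $x^{(1)}G$ at the point $e_1$. ∎

**Proof of Proposition 6.** Take $f=aG$ with $a=\min\{1,\rho/\sqrt T\}$. By (2), some $t>T/2$ has $v_{t-1}(x_t)\le2\Gamma/T$. Lemma 8(b) gives $\sup_xv_{t-1}(x)\lesssim\Gamma/T$. Lemma 8(c) then gives $\sum_s|x_s|^2\gtrsim T/\Gamma$, so $R_T\gtrsim aT/\Gamma$. ∎

## F Proof of Theorem 5

Set $R=C^\tau T^{1-\tau}u^{-20}$. It suffices to find an instance with $\mathbb ER_T\gtrsim R/\ln T$. The assumptions imply
$$\max\{C,\sqrt T\}\le R\le C^{2/3}T^{1/3}u^{-20}\le Tu^{-20},\qquad C\ge u^{30}. \tag{7}$$
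The *reference run* is the run on the observations $G(x_t)+\epsilon_t$.

### Step 1: The algorithm must explore

Let $N$ count the far rounds among the first $t_1=\lceil2R\rceil$ rounds of the reference run. Suppose that the true reward is $f_1$, and the adversary replaces it by $G$ while the budget lasts. A far round costs at most $L$, and any other round costs at most $L/T$. Every round that is not far has regret at least one.

If $N\le C/(2L)$, the imitation therefore lasts through round $t_1$, and the regret is at least $2R-C\ge R$. So we may assume
$$\mathbb P\big(N>C/(2L)\big)\ge1/2 .$$
On this event and $\mathcal E$, (2) and Lemma 8(a) give a far round $t\le t_1$ with
$$v_{t-1}(x_t)\lesssim\Gamma/C,\qquad b_t^2\gtrsim C/(u^4\Gamma). \tag{8}$$

We now choose deterministic numbers $t_0$ and $n$ such that, with probability at least $1/3$ in the reference run,
$$\sup_xv_{t_0}(x)\le1/n. \tag{9}$$
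We also choose a size $\zeta$ for the attack.

*Case (i).* Take $t_0=t_1$, $n=C/u^5$ and $\zeta=C/(uR)$. Then (8) and Lemma 8(b) give (9).

*Case (ii).* The run is deterministic. If $(b_t)$ is non-decreasing, (8) allows us to apply Proposition 6 with $\rho=\sqrt{C/u^5}$. This gives regret $\gtrsim\sqrt{CT}u^{-3}\ge R$, and we are done.

So let $(b_t)$ be non-increasing, and let $t_0$ be the largest $t\le T$ with $b_t^2\ge t$. It exists by (8). Then $b_t^2\ge t_0$ for $t\le t_0$, and $b_t^2\le2t_0$ for $t>t_0$. Lemma 8(a) and (2) give $N\lesssim u^4\Gamma t_0$, so $t_0\ge C/u^5$.

Lemma 8(b) and (2) give $\sup_xv_{t_0}(x)\lesssim\Gamma/t_0$. By Lemma 8(c), the reference run has regret $\gtrsim t_0/\Gamma$, so we may assume $t_0\le uR$. Take $n=t_0/u$ and $\zeta=C/(u^6t_0)$.

In both cases, with $\omega=u^2/\sqrt n$, substitution gives
$$\frac C{u^6}\le n\le\min\{R,t_0\},\quad t_0\le uR,\quad\frac1T\le\zeta\le\frac1u,\quad\zeta t_0\lesssim\frac Cu,\quad\zeta\omega\sqrt{t_0}\lesssim u^{7/2}. \tag{10}$$
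On the event (9), Lemma 7 gives
$$\|h\|_{C^m}\le\omega\|h\|_{t_0}\quad\text{for all }h\in\mathcal H_k. \tag{11}$$

### Step 2: Choosing the optimum

For $\delta\in(0,1]$, let $z_\delta$ minimize $\|z\|_{t_0}$ subject to
$$z(\delta e_1)=0,\qquad\nabla z(\delta e_1)=-\nabla G(\delta e_1).$$
Put $D(\delta)=\|z_\delta\|_{t_0}$. A value and gradient of size at most $a$ at a point can be realized by an affine function times $G$, with $\|\cdot\|_{t_0}$-norm $\lesssim a\sqrt{t_0}$. Together with (11), this shows that on the event (9),
$$\delta/\omega\lesssim D(\delta)\lesssim\delta\sqrt{t_0}.$$

Suppose that $\omega D(\delta)\le\zeta$, so that $\delta\lesssim\zeta$. By (11), the function $2z_\delta$ satisfies the constraints at $2\delta e_1$ up to errors $\lesssim\delta\omega D(\delta)+\delta^2\lesssim\delta\omega D(\delta)$. Correcting these errors as above and using (10),
$$D(2\delta)\le\big(2+O(\zeta\omega\sqrt{t_0})\big)D(\delta)\le u^4D(\delta).$$

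At $\delta=T^{-3}$ we have $\omega D(\delta)\le\zeta$. Keep doubling $\delta$, and stop just before this inequality first fails. One of $O(\ln T)$ fixed values then satisfies
$$\zeta/u^4\le\omega D(\delta)\le\zeta. \tag{12}$$

We can thus fix a deterministic $\delta\lesssim\zeta$ such that (9) and (12) both hold with probability $\gtrsim1/\ln T$. Call this event $\mathcal G$; it depends only on $x_1,\dots,x_{t_0}$. Write $x^\star=\delta e_1$, $z=z_\delta$ and $D=D(\delta)$. On $\mathcal G$ we have $\|z\|_{C^m}\le\zeta$.

### Step 3: The reward and the attack

Let $j=1$ in case (i) and $j=m-1$ in case (ii). Let $p$ be the Taylor polynomial of $z/G$ at $x^\star$ of degree $j$. Define
$$f=G+pG,\qquad\tilde f=G+z .$$
The true reward is $f$, which is not random. In case (i) it is determined by $\delta$, and in case (ii) the reference run is deterministic. We have $\|f-G\|_k\lesssim\zeta$, so $\|f\|_k\le B$. On $\mathcal G$, Taylor's theorem gives
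$$|\tilde f(x)-f(x)|\lesssim\zeta|x-x^\star|^{j+1}. \tag{13}$$

Both $f$ and $\tilde f$ are $o(1)$-perturbations of $G$ in $C^2$, with zero gradient at $x^\star=o(1)$. The function $G$ is strongly concave near the origin and bounded away from its maximum elsewhere. Hence
$$f(x^\star)-f(x)\gtrsim|x-x^\star|^2,\qquad\tilde f(x^\star)-\tilde f(x)\gtrsim|x-x^\star|^2. \tag{14}$$

The adversary replaces $f$ by $G$ in rounds $t\le t_0$. This costs $O(\zeta t_0)=o(C)$, so these rounds coincide with the reference run. If $\mathcal G$ occurs, it then replaces $f$ by $\tilde f$, stopping if the budget would be exceeded.

**For the rest of the proof, assume $\mathcal G$, $\mathcal E$ and $R_T\le R$.** We derive a contradiction, which shows that $\mathbb P(R_T>R)\gtrsim1/\ln T$. By (14),
$$\sum_{t\le T}|x_t-x^\star|^2\lesssim R. \tag{15}$$

Let $\xi=Q_{t_0}z$. We have $\sum_{t_0<s\le t}z(x_s)\phi(x_s)=Q_tz-\xi$. So, for $t\ge t_0$ and as long as the attack has not stopped, (3) with $h=G$ gives
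$$\mu_t=\tilde f-Q_t^{-1}\xi+w_t,\qquad\|w_t\|_t\le b. \tag{16}$$

Because $z$ has minimal norm, $\xi$ vanishes on every function with zero value and gradient at $x^\star$. Therefore
$$\xi(h)=\xi_0h(x^\star)+\langle\xi_1,\nabla h(x^\star)\rangle$$
for some $\xi_0\in\mathbb R$ and $\xi_1\in\mathbb R^d$. Also $\|\xi\|_{t_0,*}=D$.

Put $\kappa=|\xi_1|$. Since $z(x^\star)=0$, (11) gives $D^2=\xi(z)\lesssim\kappa\omega D$. Testing $\xi$ on a function with value one and zero gradient at $x^\star$ gives $|\xi_0|\lesssim D\sqrt{t_0}$. With (12), we obtain
$$\kappa\gtrsim D/\omega\ge\zeta n/u^8,\qquad|\xi_0|\lesssim\kappa\omega\sqrt{t_0}. \tag{17}$$

### Step 4: The budget suffices

In case (i), (13) and (15) bound the cost of the second stage by $O(\zeta R)=o(C)$.

In case (ii), consider a round $t>t_0$ before which the attack has not stopped. By (16), (9) and (12),
$$\|\mu_{t-1}-\tilde f\|_\infty\le(D+b)/\sqrt n\le2u^{-3}.$$
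The selection rule, (14) and $b_t^2\le2t_0$ then give
$$|x_t-x^\star|^2\lesssim\sqrt{t_0v_{t-1}(x_t)}+u^{-3}.$$
By (2), at most $O(u^4\Gamma t_0)$ such rounds have $|x_t-x^\star|>1/u$. By (13), each of these costs $O(\zeta)$, and each other round costs $O(\zeta/T)$. The total is $O(\zeta u^4\Gamma t_0)=o(C)$.

In both cases the attack never stops, so (16) holds for all $t\ge t_0$.

### Step 5: The bias cannot be cancelled

By (2), there is $t\in[T/2,T)$ with $v_t(x_{t+1})\le3\Gamma/T$. Note that $t\ge t_0$. Let $\hat x$ maximize $\mu_t$. Since the algorithm is undominated, $v_t(\hat x)\le3\Gamma/T$.

For a unit vector $e$, the function $h_e(x)=\langle e,x-x^\star\rangle G(x)$ has $\|h_e\|_t^2\lesssim R$ by (15). Using these functions in (1), and as test functions for $\xi$, gives
$$|\hat x-x^\star|\le\alpha:=u\sqrt{R/T},\qquad X:=\|\xi\|_{t,*}\gtrsim\kappa/\sqrt R. \tag{18}$$
Since $\alpha=o(1)$, the point $\hat x$ is interior, and $\nabla\mu_t(\hat x)=0$.

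Define $\xi'(h)=\langle\xi_1,\nabla h(\hat x)\rangle$. We show that $\xi'$ is close to $\xi$. If $\|h\|_t\le1$, then (1) and (11) give
$$|h(x^\star)|\lesssim\sqrt{\Gamma/T}+\alpha\omega\lesssim\alpha\omega,\qquad|\nabla h(x^\star)-\nabla h(\hat x)|\lesssim\alpha\omega,$$
where we used $\omega\ge R^{-1/2}$. By (17) and $\omega\sqrt{t_0}\ge1$, it follows that $\|\xi-\xi'\|_{t,*}\lesssim\kappa\alpha\omega^2\sqrt{t_0}$. Now (18), (10) and (7) yield
$$\frac{\|\xi-\xi'\|_{t,*}}X\lesssim\alpha\omega^2\sqrt{t_0R}\le\frac{u^{12}R^{3/2}}{C\sqrt T}\le u^{-18}.$$
In particular $\|\xi-\xi'\|_{t,*}\le X/2$. As $\xi(Q_t^{-1}\xi)=X^2$ and $\|Q_t^{-1}\xi\|_t=X$, we get $\xi'(Q_t^{-1}\xi)\ge X^2/2$.

Apply $\xi'$ to (16). We have $\xi'(\mu_t)=0$ and $|\nabla\tilde f(\hat x)|\lesssim\alpha$, so
$$\frac{X^2}2\le\xi'(\tilde f)+\xi'(w_t)\lesssim\kappa\alpha+Xb\lesssim X(\alpha\sqrt R+b).$$
By (7), $\alpha\sqrt R\ge u\ge b$. Thus $X\lesssim\alpha\sqrt R$, and (17) and (18) give
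$$\zeta n/u^8\lesssim\kappa\lesssim uR^{3/2}/\sqrt T .$$

In case (i), $\zeta n=C^2/(u^6R)$, and this reads
$$C^2\sqrt T\lesssim u^{15}R^{5/2}=u^{-35}C^2\sqrt T.$$
In case (ii), $\zeta n=C/u^7$, and it reads
$$C\sqrt T\lesssim u^{16}R^{3/2}=u^{-14}C\sqrt T.$$
Both are false for large $T$, which completes the proof. ∎
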